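# Supermodular Maximum Constraint Satisfaction on Arbitrary Finite Lattices in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krokhin and Larose proved that the weighted maximum constraint satisfaction problem (Max CSP) can be solved in cubic time if its predicates are supermodular on a diamond. For arbitrary finite lattices, polynomial time was later obtained by linear programming. We show that network flows suffice for every finite lattice. For any fixed finite set of supermodular $\{0,1\}$-valued predicates, an instance with $q$ constraints and non-negative integer weights of total at most $W\ge2$ can be solved exactly by $O(\log W)$ maximum flow computations in networks of size $O(q)$. This takes deterministic time $q^{1+o(1)}\log^{O(1)}W$. A second algorithm uses $O(q^3)$ arithmetic operations regardless of the weights. Both rest on a description of all supermodular predicates on all finite lattices: such a predicate depends only on one of its variables and on four order tests applied to the others.

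**Keywords:** maximum constraint satisfaction, supermodularity, non-distributive lattices, maximum flow, almost-linear time

## 1 Introduction

This paper concerns the time needed to solve Max CSP exactly when the constraints are supermodular with respect to a lattice order on the domain. A *predicate* on a set is a function from that set to the integers $\{0,1\}$.

**Definition 1.** Let $D$ be a finite set, and let $\mathcal F$ be a finite set of predicates $f:D^k\to\{0,1\}$, of arities $k\ge1$. An instance of Max CSP($\mathcal F$) consists of constraints $f_1(\mathbf x_1),\dots,f_q(\mathbf x_q)$ with non-negative integer weights $\varrho_1,\dots,\varrho_q$. Here $f_i\in\mathcal F$ and $\mathbf x_i$ is a tuple of variables. The task is to give the variables values in $D$ that maximize $\sum_i\varrho_if_i(\mathbf x_i)$.

We write $N$ for the sum of the arities of the constraints, and $W\ge2$ for an integer upper bound on their total weight. For fixed $\mathcal F$ we have $N=O(q)$.

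Cohen, Cooper, Jeavons and Krokhin [3] proved tractability for supermodular predicates on distributive lattices, and for the special class of 2-monotone predicates on all lattices. Krokhin and Larose [12] listed the supermodular predicates on diamonds and used the list to reduce Max CSP to a minimum cut. They later treated further lattices by other means [13].

Thapper and Živný [15] settled tractability for all finite lattices by showing that the basic linear programming relaxation is exact. In the more demanding value-oracle model, ellipsoid algorithms are known for diamonds [7] and, by recent work of Mizutani, for modular lattices [14].

The running times of these methods differ considerably. Combined with fast maximum flow [2], the reduction in [12] takes almost-linear time on diamonds. Axiotis et al. [1] reduced the minimization of sums of bounded-arity submodular set functions to maximum flow, which covers the distributive case. For general lattices, the only earlier method we know is to solve a linear program of size $\Theta(N)$, and the general-purpose bounds for that task are at least quadratic (see, e.g., [4]).

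**Problem 1.** On which finite lattices can Max CSP with supermodular predicates be solved in almost-linear time?

We prove that the answer is all of them. Theorem 5 gives the deterministic bound
$$|\mathcal L|^{O(1)}\,N^{1+o(1)}\log^{O(1)}W$$
for every finite lattice $\mathcal L$. It assumes that the predicates are supplied in a normal form, which for fixed $\mathcal F$ can be prepared in advance. The theorem also extends the weight-independent cubic bound of [12] to all finite lattices.

Section 2 collects the background. Section 3 derives the normal form, and Section 4 gives the algorithms. Section 5 combines them with a known hardness result.

## 2 Preliminaries

All lattices are finite, and input lattices are given by their operation tables. We denote the order, meet and join by $\sqsubseteq,\sqcap,\sqcup$, and the least and greatest elements by $0$ and $1$. Products are ordered coordinatewise. The expression $[S]$ is $1$ if the statement $S$ holds and $0$ otherwise.

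**Definition 2.** A real function $f$ on a lattice is *supermodular* if
$$f(x)+f(y)\le f(x\sqcap y)+f(x\sqcup y)\quad\text{for all }x,y.$$
It is *submodular* if $-f$ is supermodular, and *modular* if it is both. The set of supermodular predicates on powers of $\mathcal L$ is denoted by $\mathrm{Spmod}_{\mathcal L}$.

Let $J(K)$ be the set of non-zero join-irreducible elements of a lattice $K$. Each element of $K$ is the join of the members of $J(K)$ below it. If $K$ is distributive, then $x\mapsto[a\sqsubseteq x]$ is modular for every $a\in J(K)$.

The following standard facts come directly from Definition 2 (see [16]).

**Lemma 1.**

1. *If $g$ is submodular on $A\times B$, then $x\mapsto\min_y g(x,y)$ is submodular on $A$.*
2. *If $f$ is supermodular on $A\times B$ and $x\sqsubseteq x'$, then $f(x',y)-f(x,y)$ is non-decreasing in $y$.*
3. *The elements satisfying a supermodular predicate are closed under meet and join. Hence a non-zero supermodular predicate has the form $[x\sqsubseteq c]$ if it is non-increasing, and $[x\sqsupseteq d]$ if it is non-decreasing.*

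A predicate on a lattice is *2-monotone* if it has the form $[x\sqsubseteq c]\vee[x\sqsupseteq d]$, where either disjunct may be absent. Such predicates are supermodular [3].

*Example 1.* Ordered by inclusion, the sets $\emptyset,1,2,3,12,23,123$ form a non-modular lattice. Consider the predicate that holds exactly at $\emptyset,1,3,123$. It is supermodular, because its true set is a sublattice and its false set is order-convex. It is not 2-monotone.

Here is the result that we improve. A *diamond* is a lattice whose elements other than $0$ and $1$ are pairwise incomparable.

**Theorem 1 ([12]).** *If $\mathcal L$ is a diamond and $\mathcal F\subseteq\mathrm{Spmod}_{\mathcal L}$, then instances of* Max CSP($\mathcal F$) *with $n$ variables and $q$ constraints can be solved in time $O(n^3|\mathcal L|^3+q^3)$.*

We use two known algorithms.

**Theorem 2 ([2]).** *In a directed network with $m$ arcs and integer capacities at most $B\ge2$, an integral maximum flow and a minimum cut can be found deterministically in time $m^{1+o(1)}\log^{O(1)}B$.*

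A *submodular system* on a set $\Omega$ is a submodular function $F$, with $F(\emptyset)=0$, on a family of subsets that contains $\emptyset,\Omega$ and is closed under union and intersection. A *base* is a vector $\lambda\in\mathbb R^\Omega$ with $\lambda(S)\le F(S)$ on this family and $\lambda(\Omega)=F(\Omega)$. A *capacity query* asks for the minimum of $F(S)-\lambda(S)$ subject to at most two conditions of the form $\alpha\in S$ or $\alpha\notin S$. This includes saturation and exchange capacities.

**Theorem 3 (Fujishige and Zhang [8]).** *Given submodular systems $F_1,F_2$ on $\Omega$ and a base of each, one can minimize $F_1(S)+F_2(\Omega\setminus S)$ in $O(|\Omega|^3)$ steps. The algorithm maintains one vector for each system. A step is an elementary operation, a change to an entry of these vectors, or a capacity query at one of them.*

## 3 The structure of supermodular predicates on lattices

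Supermodular predicates have been described on diamonds [12] and studied on chains through 0/1 Monge matrices [5]. In this section the lattice is arbitrary.

Two elements $c,d$ of a lattice $B$ define two *tests*, $y\sqsubseteq c$ and $y\sqsupseteq d$. All their possible outcomes occur in a small distributive sublattice.

**Lemma 2.** *There is a distributive sublattice $Y\subseteq B$ with $|Y|\le4$ such that:*

1. *each element of $B$ passes exactly the same tests as some element of $Y$;*
2. *the elements of $Y$ failing the first test, if any, form a principal filter of $Y$, and those failing the second, if any, form a principal ideal.*

*Proof.* Suppose that some $y$ passes both tests and some $y'$ passes neither. Then $y\sqcap y'$ passes only the first, and $y\sqcup y'$ passes only the second. These four elements form the required sublattice.

Otherwise, at most one of the outcomes "both" and "neither" occurs. Let $Y$ consist of $0$, $1$ and an element with that outcome, if there is one. If any element passes only the first test, then so does $0$. If any passes only the second, then so does $1$. This proves (1), and (2) holds because $Y$ is a chain. ∎

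We call $Y$ a *skeleton* for $(c,d)$.

**Theorem 4.** *Let $\mathcal L$ be a finite lattice. A predicate $f$ on $\mathcal L^k$ is supermodular if and only if there are an index $j$, tuples $\mathbf a,\mathbf b\in\mathcal L^{j-1}$ and $\mathbf c,\mathbf d\in\mathcal L^{k-j}$, and monotone Boolean functions $\varphi_p$ $(p\in\mathcal L)$ with the following properties.*

1. *For all $\mathbf y\in\mathcal L^{j-1}$, $p\in\mathcal L$ and $\mathbf z\in\mathcal L^{k-j}$,*
$$f(\mathbf y,p,\mathbf z)=\varphi_p\big([\mathbf y\sqsubseteq\mathbf a],[\mathbf y\sqsupseteq\mathbf b],[\mathbf z\sqsubseteq\mathbf c],[\mathbf z\sqsupseteq\mathbf d]\big).$$
2. *The restriction of $f$ to $Y\times\mathcal L\times Z$ is supermodular, where $Y$ and $Z$ are skeletons for $(\mathbf a,\mathbf b)$ and $(\mathbf c,\mathbf d)$.*

We call these data, including the skeletons, a *normal form* of $f$. The lattice in (2) has at most $16|\mathcal L|$ elements, whatever the arity.

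The main step concerns a product of two lattices. For a predicate $f$ on $A\times B$, call the functions $f(x,\cdot)$ *rows* and the functions $f(\cdot,y)$ *columns*. Say that $B$ is *simple for $f$* if there are $c,d\in B$ such that, with $P(y)=[y\sqsubseteq c]$ and $Q(y)=[y\sqsupseteq d]$, every row is one of
$$0,\quad 1,\quad P,\quad Q,\quad P\wedge Q,\quad P\vee Q.$$
Simplicity of $A$ is defined in the same way, using columns.

**Lemma 3.** *If $f$ is a supermodular predicate on $A\times B$, then $A$ or $B$ is simple for $f$.*

*Proof.* Put $\delta(x)=f(x,1)-f(x,0)$. By Lemma 1(2), $\delta$ is non-decreasing, and the following holds:

> $(*)$ If $x,x'$ are comparable and $\delta(x)=\delta(x')$, then their rows differ by a constant. Thus the rows are equal, or one is identically $0$ and the other identically $1$.

Indeed, the difference of the rows is monotone and takes the same value at $0$ and at $1$. The analogous statement holds for columns. There are three cases.

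*Case 1: $\delta(1)-\delta(0)=0$.* Every row differs from $f(0,\cdot)$ by a constant. So either all rows are constant and $B$ is simple, or all rows are equal and $A$ is simple.

*Case 2: $\delta(1)-\delta(0)=1$.* Reversing both orders preserves supermodularity and simplicity, so we may assume $\delta(0)=0$ and $\delta(1)=1$. The set $T=\{x:\delta(x)=1\}$ is an up-set. The row $f(1,\cdot)$ is not constant, so by $(*)$ it is the row of every $x\in T$.

Suppose that $f(0,\cdot)$ is constant. Then all rows outside $T$ are constant by $(*)$. Also $f(1,\cdot)$ is non-decreasing by Lemma 1(2), so it has the form $[y\sqsupseteq d]$. Hence $B$ is simple.

If $f(0,\cdot)$ is not constant, it is the row of every $x\notin T$. Each column is then $0$, $1$, $[x\in T]$ or $[x\notin T]$. By Lemma 1(3), the last two have the forms $[x\sqsupseteq b]$ and $[x\sqsubseteq a]$ whenever they occur. Hence $A$ is simple.

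*Case 3: $\delta(1)-\delta(0)=2$.* Now $f(0,0)=f(1,1)=1$ and $f(0,1)=f(1,0)=0$, a condition symmetric in $A$ and $B$. Put $P=f(0,\cdot)$ and $Q=f(1,\cdot)$. The *type* of $x\in A$ is the pair $(f(x,0),f(x,1))$, and the type of $y\in B$ is $(P(y),Q(y))$.

Lemma 1(2) gives
$$f(x,0)-1\le f(x,y)-P(y)\le f(x,1),$$
$$f(x,1)-1\le f(x,y)-Q(y)\le f(x,0).$$
So rows of type $10$ equal $P$, and rows of type $01$ equal $Q$. Rows of type $11$ are at least $P\vee Q$, and rows of type $00$ are at most $P\wedge Q$.

If $x,x'$ have type $11$, then so does $x\sqcap x'$, by Lemma 1(3). By $(*)$, all rows of type $11$ are therefore equal. The same is true of columns. Consequently a row of type $00$ is either $0$ or $P\wedge Q$, the indicator of the elements of type $11$ in $B$. The symmetric statement holds for columns of type $00$.

Call a factor *mixed* if it contains comparable elements of types $11$ and $00$. Suppose that $B$ is not mixed. Since $Q-P$ is non-decreasing, a pair $y\sqsubseteq y'$ with $P(y)<P(y')$ would have types $00$ and $11$. A pair with $Q(y)>Q(y')$ would have types $11$ and $00$. Neither can occur, so $P=[y\sqsubseteq c]$ and $Q=[y\sqsupseteq d]$ for some $c,d$. We obtain a criterion, which has a symmetric version for $A$:

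> $(**)$ If $B$ is not mixed, and the row of type $11$ (if there is one) is constant on the elements of $B$ of type $00$, then $B$ is simple.

Suppose that $A$ is mixed. By $(*)$, the row of type $11$ is identically $1$, and some other row is identically $0$. No column is then constant, so $B$ is not mixed, by the column version of $(*)$. Thus $(**)$ applies. Symmetrically, if $B$ is mixed then $A$ is simple.

Finally, suppose that neither factor is mixed and that $(**)$ does not apply to $B$. Then $f(x,y)=1$ for some $x$ of type $11$ and some $y$ of type $00$. The column of $y$ must be the indicator of the elements of type $11$ in $A$. If some $x'\in A$ had type $00$, supermodularity of this column would force $x\sqcap x'$ or $x\sqcup x'$ to have type $11$, making $A$ mixed. So $A$ has no element of type $00$, and it is simple by the symmetric version of $(**)$. ∎

*Proof of Theorem 4.* Let $f$ be supermodular. Call a block of coordinates simple if it is a simple factor when $\mathcal L^k$ is written as the product of that block and its complement. The empty block is simple.

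Choose the largest $j\le k$ for which $\{1,\dots,j-1\}$ is simple. The block $\{j+1,\dots,k\}$ is simple too. For $j=k$ it is empty, and for $j<k$ this follows from Lemma 3, since $\{1,\dots,j\}$ is not simple.

Take the two tests of each block. Changing one block at a time shows that
$$f(\mathbf y,p,\mathbf z)\le f(\mathbf y',p,\mathbf z')$$
whenever $(\mathbf y',\mathbf z')$ passes all the tests that $(\mathbf y,\mathbf z)$ passes. Let $\varphi_p$ equal $1$ exactly on the Boolean vectors that dominate the outcome vector of some $(\mathbf y,\mathbf z)$ with $f(\mathbf y,p,\mathbf z)=1$. Then property (1) holds, and property (2) holds by restriction.

Conversely, assume both properties. For $\xi=(\eta,\zeta)\in Y\times Z$ and $p\in\mathcal L$, define
$$
\pi_i(p,\xi)=
\begin{cases}
[\eta\sqsubseteq\mathbf a][p\not\sqsubseteq a_i]+[\eta\sqsupseteq\mathbf b][p\not\sqsupseteq b_i]&\text{if }i<j,\\
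1-f(\eta,p,\zeta)&\text{if }i=j,\\
[\zeta\sqsubseteq\mathbf c][p\not\sqsubseteq c_{i-j}]+[\zeta\sqsupseteq\mathbf d][p\not\sqsupseteq d_{i-j}]&\text{if }i>j.
\end{cases}
$$
Each $\pi_i$ is submodular on $\mathcal L\times(Y\times Z)$. For $i=j$ this is property (2). For $i\ne j$, Lemma 2(2) shows that each summand is $1$ minus a 2-monotone predicate. We claim that
$$1-f(x_1,\dots,x_k)=\min_{\xi\in Y\times Z}\ \sum_{i=1}^k\pi_i(x_i,\xi).\tag{1}$$

Write $(x_1,\dots,x_k)=(\mathbf y,p,\mathbf z)$. Choose $\xi$ that passes the same tests as $(\mathbf y,\mathbf z)$. The terms with $i\ne j$ then vanish, and the sum equals the left side.

Now take any $\xi$. If a term with $i\ne j$ is positive, the sum is at least $1$. Otherwise $(\mathbf y,\mathbf z)$ passes every test that $\xi$ passes, so $\pi_j(p,\xi)\ge1-f(\mathbf y,p,\mathbf z)$. This proves equation (1). By Lemma 1(1), $f$ is supermodular. ∎

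*Example 2.* Two blocks can be necessary, even if the variables may be reordered. On the chain $0<1<2$, let $f(x_1,x_2,x_3)$ be false exactly when $(x_i,x_{i+1})=(2,0)$ for some $i$ modulo $3$. These three events are mutually exclusive and have 2-monotone negations, so $f$ is supermodular.

The values $20,00,22,02,11$ of $(x_2,x_3)$ give five different functions of $x_1$. Two tests have at most four outcomes, so this pair of variables is not simple. By cyclic symmetry, no pair is.

## 4 Supermodular constraints on lattices are solvable by flows

We can now state the main result.

**Theorem 5.** *Let $\mathcal L$ be any finite lattice and let $\mathcal F\subseteq\mathrm{Spmod}_{\mathcal L}$, with each predicate given in normal form. Then* Max CSP($\mathcal F$) *can be solved exactly and deterministically in either of the following ways:*

1. *with $O(|\mathcal L|^4\log(|\mathcal L|W))$ maximum flow computations in networks with $O(|\mathcal L|^2N)$ arcs, in total time $|\mathcal L|^{O(1)}N^{1+o(1)}\log^{O(1)}W$;*
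2. *with $O(|\mathcal L|N^3)$ arithmetic operations.*

*The implied constants are absolute.*

For fixed $\mathcal F$, exhaustive search finds normal forms in constant time, so the assumption on the representation can be dropped.

We deduce Theorem 5 from a result on cost functions. A *bipartite instance* consists of:

- a bipartite multigraph with sides $U,V$, with $m$ edges and no isolated vertices;
- a lattice $L_w$ of size at most $\ell$ for each vertex $w$, where $\ell\ge2$ and $L_v$ is distributive for all $v\in V$;
- a non-negative, integer-valued submodular function $g_e$ on $L_u\times L_v$ for each edge $e=uv$.

We always write edges as $uv$ with $u\in U$ and $v\in V$. The objective is to minimize $G(x)=\sum_{e=uv}g_e(x_u,x_v)$.

**Theorem 6.** *Consider a bipartite instance in which $\min G$ and all values of the $g_e$ are at most an integer $\Gamma\ge2$.*

1. *A minimizer can be found with $O(\ell^4\log(\ell\Gamma))$ maximum flow computations in networks with $O(\ell^2m)$ arcs, and $O(\ell^4m)$ further arithmetic operations per flow. All numbers have $O(\log(\ell m\Gamma))$ bits.*
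2. *If the lattices $L_v$, $v\in V$, have bounded size, then $O(\ell m^3)$ arithmetic operations also suffice.*

*Proof of Theorem 5.* Let $U$ be the set of variables that occur in constraints, each with lattice $\mathcal L$. Let $V$ be the set of constraints, each with the lattice $Y\times Z$ from its normal form. Join a constraint of weight $\varrho$ to its $i$-th variable by an edge with function $\varrho\pi_i$.

By (1), minimizing over the values on $V$ leaves exactly the weight of the violated constraints. Apply Theorem 6 with $m=N$, $\ell=\max(|\mathcal L|,16)$ and $\Gamma=2W$, and compute the flows by Theorem 2. ∎

For Theorem 6(1) we follow the general plan that Axiotis et al. [1] use for set functions: approximate the residual terms by cuts, and use a flow to improve a dual solution. On a non-distributive lattice, the residual terms need not be submodular. We deal with this by updating only the distributive side and by adding a correction to each residual term (Lemma 4).

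**Construction.** For each edge $e=uv$ we maintain a modular function $\lambda_e$ on $L_v$. Define
$$\mu_e(p)=\min_{\xi\in L_v}\big(g_e(p,\xi)-\lambda_e(\xi)\big),\qquad r_e(p,\xi)=g_e(p,\xi)-\lambda_e(\xi)-\mu_e(p).$$
For $u\in U$, $v\in V$ and an arbitrary vertex $w$, put
$$H_u=\sum_{e\ni u}\mu_e,\qquad H_v=\sum_{e\ni v}\lambda_e,\qquad h_w=H_w-\min H_w.$$
The functions $r_e$ and $h_w$ are non-negative. By Lemma 1(1), all $\mu_e$ and $h_w$ are submodular. With $\Lambda=\sum_w\min H_w$, we have
$$G(x)=\Lambda+\sum_{e=uv}r_e(x_u,x_v)+\sum_wh_w(x_w).\tag{2}$$
In particular $\Lambda\le\min G$. This is the usual dual bound for the basic linear programming relaxation.

For $p,p'\in L_u$, let
$$\sigma_e(p,p')=\mu_e(p)+\mu_e(p')-\mu_e(p\sqcap p')-\mu_e(p\sqcup p')\ge0,$$
and let $\sigma_u=\sum_{e\ni u}\sigma_e$. Define $\theta_e$ as the maximum of $\sigma_e/\sigma_u$ over pairs with $\sigma_u>0$, or as $0$ if there is no such pair.

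The *terms* are the edges and the vertices. Their functions are
$$R_e(p,\xi)=r_e(p,\xi)+\theta_eh_u(p),\qquad R_w=h_w.$$

The network has the following nodes and arcs.

- The nodes are a source $s$, a sink $t$, and the pairs $(w,a)$ with $a\in J(L_w)$. For an assignment $x$, put $\chi_s(x)=1$, $\chi_t(x)=0$ and $\chi_{(w,a)}(x)=[a\sqsubseteq x_w]$.
- The *nodes of a term* $\tau$ are $s$, $t$ and the nodes belonging to its one or two vertices. There are at most $2\ell$ of them.
- For any two distinct nodes $\alpha\ne t$ and $\beta\ne s$ of $\tau$, the term has its own arc from $\alpha$ to $\beta$, of capacity
$$\kappa_\tau(\alpha,\beta)=\min\{R_\tau(x):\chi_\alpha(x)=1,\ \chi_\beta(x)=0\}.$$
An empty minimum is $\infty$.

There are at most $3m$ terms, and so at most $12\ell^2m$ arcs. Direct enumeration builds the network in $O(\ell^4m)$ operations.

**Lemma 4.** *Each $R_\tau$ is non-negative and submodular. For each $u\in U$, we have $1+\sum_{e\ni u}\theta_e\le\ell^2$.*

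*Proof.* Non-negativity is clear, as is submodularity for vertices. The slack in the submodular inequality for $\theta_eh_u-\mu_e$ is $\theta_e\sigma_u-\sigma_e$. This is non-negative by the choice of $\theta_e$, since $\sigma_u=0$ implies $\sigma_e=0$. Hence
$$R_e=(g_e-\lambda_e)+(\theta_eh_u-\mu_e)$$
is submodular.

For each unordered pair with $\sigma_u>0$, the ratios $\sigma_e/\sigma_u$ sum to $1$ over the edges at $u$. Bounding each maximum by a sum gives $\sum_{e\ni u}\theta_e\le\binom\ell2\le\ell^2-1$. ∎

This bound does not depend on the degree of $u$, which is what keeps the number of flows independent of the size of the instance. The next lemma adapts to lattices the cut approximation of set functions by Devanur et al. [6].

**Lemma 5.** *Given an $s$–$t$ cut, let $x_w$ be the join of those $a$ for which $(w,a)$ is on the source side, the empty join being $0$. Then $G(x)-\Lambda$ is at most the capacity of the cut.*

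*Proof.* By (2), $G(x)-\Lambda\le\sum_\tau R_\tau(x)$. It is enough to bound each $R_\tau(x)$ by the capacity of the arcs of $\tau$ that leave the source side. We may assume that this capacity is finite.

Work in the lattice on which $R_\tau$ is defined, namely $L_w$ or $L_u\times L_v$. Its join-irreducible elements correspond to the nodes of $\tau$ other than $s,t$. Let $\alpha$ range over the nodes of $\tau$ on the source side, and $\beta$ over those on the sink side. Choose $p_{\alpha\beta}$ attaining $\kappa_\tau(\alpha,\beta)$, and let $p_\alpha$ be the meet of the $p_{\alpha\beta}$ over all $\beta$.

No join-irreducible element on the sink side lies below $p_\alpha$. Hence $p_\alpha$ lies below the restriction of $x$ to $\tau$. Also $\chi_\alpha(p_\alpha)=1$. The join of all the $p_\alpha$ is therefore exactly this restriction.

A non-negative submodular function is subadditive under both meet and join. Thus
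$$R_\tau(x)\le\sum_\alpha R_\tau(p_\alpha)\le\sum_{\alpha,\beta}\kappa_\tau(\alpha,\beta).\qquad ∎$$

**Lemma 6.** *A feasible flow of value $C$ yields modular functions $\lambda'_e$ whose lower bound satisfies $\Lambda'\ge\Lambda+C/\ell^4$. In particular, $C\le\ell^4(\min G-\Lambda)$.*

*Proof.* Let $\psi_\tau(\alpha,\beta)$ denote the flow on an arc of $\tau$, and put
$$\Psi_\tau(x)=\sum_{\alpha,\beta}\psi_\tau(\alpha,\beta)\big(\chi_\alpha(x)-\chi_\beta(x)\big).$$
A summand is positive only if $\chi_\alpha(x)=1$ and $\chi_\beta(x)=0$, and it is then at most $R_\tau(x)$. Among $2\ell$ nodes there are at most $\ell^2$ such pairs. Therefore
$$\Psi_\tau\le\ell^2R_\tau.\tag{3}$$

Collecting coefficients, write
$$\Psi_\tau(x)=C_\tau+\sum_w\Psi_{\tau,w}(x_w).$$
Here $w$ ranges over the vertices of $\tau$, and $C_\tau$ is the flow leaving $s$ on arcs of $\tau$. Each $\Psi_{\tau,w}$ is a linear combination of the functions $\chi_{(w,a)}$.

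We have $\sum_\tau C_\tau=C$. Flow conservation at the nodes of $w$ gives $\Psi_{w,w}+\sum_{e\ni w}\Psi_{e,w}=0$. Together with (3), this yields
$$\sum_{e\ni w}\Psi_{e,w}=C_w-\Psi_w\ge C_w-\ell^2h_w.\tag{4}$$

Let $\varepsilon=\ell^{-4}$. For $e=uv$, set
$$\lambda'_e=\lambda_e+\varepsilon\Psi_{e,v}.$$
This function is modular because $L_v$ is distributive. We use primes for all quantities computed from the $\lambda'_e$.

For $v\in V$, inequality (4) gives, pointwise,
$$H'_v\ge H_v+\varepsilon C_v-\varepsilon\ell^2h_v\ge\min H_v+\varepsilon C_v.$$

For an edge $e=uv$, inequality (3) and $(1-\varepsilon\ell^2)r_e\ge0$ give
$$
\begin{aligned}
g_e-\lambda'_e&=\mu_e+r_e-\varepsilon\Psi_e+\varepsilon C_e+\varepsilon\Psi_{e,u}\\
&\ge\mu_e+\varepsilon C_e+\varepsilon\Psi_{e,u}-\varepsilon\ell^2\theta_eh_u.
\end{aligned}
$$
The last expression depends only on $x_u$, so it is a lower bound for $\mu'_e$. Summing over the edges at $u$, and using (4) and Lemma 4, we obtain
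$$
\begin{aligned}
H'_u&\ge H_u+\varepsilon\Big(C_u+\sum_{e\ni u}C_e\Big)-\varepsilon\ell^2\Big(1+\sum_{e\ni u}\theta_e\Big)h_u\\
&\ge\min H_u+\varepsilon\Big(C_u+\sum_{e\ni u}C_e\Big).
\end{aligned}
$$
Taking minima and summing over all vertices gives $\Lambda'\ge\Lambda+\varepsilon C$. The last assertion follows from $\Lambda'\le\min G$. ∎

*Proof of Theorem 6(1).* Multiply every $g_e$ by $M=8\ell^5m$. All values of $G$ are now multiples of $M$, and $\min G\le M\Gamma$. Put $B=\ell^4M\Gamma+1$.

We store each $\lambda_e$ as an integer combination of the functions $[a\sqsubseteq\xi]$, $a\in J(L_v)$. Initially all $\lambda_e$ are zero, so $\Lambda\ge0$. Repeat the following round.

1. Build the network, and replace each capacity $\kappa$ by $\min(\lfloor\kappa\rfloor,B)$.
2. Find an integral maximum flow, of value $C$, and a minimum cut. Obtain $x$ from the cut as in Lemma 5.
3. If $G(x)-\Lambda<M$, return $x$.
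4. Otherwise, compute the $\lambda'_e$ of Lemma 6 and round their coefficients down to obtain the new $\lambda_e$.

A returned assignment is optimal, because $\Lambda\le\min G$ and values of $G$ are multiples of $M$.

Consider a round that begins with $\Lambda\ge0$. The flow is feasible for the original capacities, so Lemma 6 gives $C<B$. The minimum cut therefore contains no arc of capacity $B$. Each of its arcs lost less than $1$ in step 1, so Lemma 5 gives
$$\gamma:=G(x)-\Lambda\le C+12\ell^2m.$$

The rounding in step 4 changes each value of $\lambda'_e$, and hence of $\mu'_e$, by at most $\ell$. It thus changes the lower bound by at most $2\ell m$. If the round does not return, then $\gamma\ge M$, and $\Lambda$ increases by at least
$$\frac{\gamma-12\ell^2m-2\ell^5m}{\ell^4}\ \ge\ \frac{\gamma}{2\ell^4}.\tag{5}$$
Here we used $12\ell^2m+2\ell^5m\le M/2$, which holds for $\ell\ge2$. In particular, $\Lambda$ stays non-negative.

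Let $\Delta=\min G-\Lambda$, which is initially at most $M\Gamma$. In a round that does not return, $\gamma\ge\max(M,\Delta)$. By (5), such a round multiplies $\Delta$ by at most $1-1/(2\ell^4)$. It must also begin with $\Delta\ge M/(2\ell^4)$, since $\Delta$ never becomes negative. Hence there are at most $1+2\ell^4\ln(2\ell^4\Gamma)$ such rounds.

Each stored coefficient changes by $O(B)$ per round. All stored integers therefore have $O(\log(\ell m\Gamma))$ bits, and each $\theta_e$ is a ratio of two integers of that size. ∎

*Proof of Theorem 6(2).* We give each edge its own copy of its endpoint in $V$, a standard device for sums of submodular functions (compare [11]). Let
$$\Omega=\{(e,a):e=uv,\ a\in J(L_v)\},$$
so that $|\Omega|=O(m)$. Encode a family $\xi=(\xi_e)$, with $\xi_e\in L_v$ for $e=uv$, by the set $S(\xi)=\{(e,a):a\sqsubseteq\xi_e\}$. By distributivity, this encoding takes meets and joins to intersections and unions. Define
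$$F_1(S(\xi))=\sum_{u\in U}\ \min_{p\in L_u}\ \sum_{e\ni u}g_e(p,\xi_e)-c_0,$$
where the constant $c_0$ makes $F_1(\emptyset)=0$. By Lemma 1(1), this is a submodular system.

Call $\xi$ *consistent* if $\xi_e$ depends only on the endpoint of $e$ in $V$. Let $F_2$ be the zero function on the complements of the sets $S(\xi)$ with $\xi$ consistent. This is also a submodular system. A minimizer of $F_1(S)+F_2(\Omega\setminus S)$ gives optimal values on $V$, and the values on $U$ can then be chosen independently.

We apply Theorem 3. The greedy algorithm finds a base of $F_1$ in $O(\ell m^2)$ operations, and zero is a base of $F_2$. A vector $\lambda\in\mathbb R^\Omega$ defines modular functions $\lambda_e$, and in the notation of the Construction,
$$\min_S\big(F_1(S)-\lambda(S)\big)=\sum_{u\in U}\min H_u-c_0,$$
$$\min_S\big(F_2(S)-\lambda(S)\big)=\sum_{v\in V}\min H_v-\lambda(\Omega).$$

For each of the two current vectors, maintain the relevant tables $\lambda_e,\mu_e,H_w$ and the displayed total. Changing one entry affects one edge and one vertex, and costs $O(\ell)$ operations. A capacity query restricts the values at no more than two edges for $F_1$, or two vertices for $F_2$. Recomputing only the affected tables answers it in $O(\ell)$ operations. The total is $O(\ell m^3)$. ∎

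## 5 A partial converse

Krokhin and Larose showed that, on a diamond, adding a non-supermodular predicate to the at most binary 2-monotone predicates causes hardness. Jonsson, Krokhin and Kuivinen proved the corresponding statement for all lattices, together with hardness of approximation.

**Theorem 7 ([9, Section 4.3]).** *Let $\mathcal F$ contain all unary and binary 2-monotone predicates on a finite lattice $\mathcal L$. If $\mathcal F\not\subseteq\mathrm{Spmod}_{\mathcal L}$, then* Max CSP($\mathcal F$) *is* **NP***-hard.*

With Theorem 5, this gives a dichotomy whose tractable side is almost linear.

**Corollary 1.** *Let $\mathcal F$ be a fixed finite set of predicates containing all unary and binary 2-monotone predicates on a finite lattice $\mathcal L$. If $\mathcal F\subseteq\mathrm{Spmod}_{\mathcal L}$, then* Max CSP($\mathcal F$) *is solvable in deterministic time $q^{1+o(1)}\log^{O(1)}W$. Otherwise it is* **NP***-hard.*

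## 6 Conclusion

On any finite lattice, a supermodular predicate can be expressed through binary submodular costs and one auxiliary variable that ranges over a distributive lattice with at most sixteen elements. For fixed $\mathcal F$ and polynomially bounded weights, the resulting flow algorithm is optimal up to a factor $q^{o(1)}$.

Three questions remain open here. Can a single minimum cut replace the sequence of flows, as it does on diamonds? Is almost-linear time possible for all bounded-arity submodular cost functions on a non-distributive lattice? Our proof of Lemma 3 uses the fact that predicates take only two values. Finally, some tractable Max CSPs are not explained by supermodularity on a lattice [10]. Can they too be solved in almost-linear time?
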